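\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stepsize acceleration of Langevin Monte Carlo: silver steps for well-rounded targets and a lower bound for adaptive rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
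Long steps accelerate gradient descent without momentum, and Park, Roy, Siegel and Bhattacharya carried this effect to the potential energy on Wasserstein space. We ask whether it survives the addition of entropy, that is, whether stepsizes accelerate Langevin Monte Carlo (LMC). The potential is $\alpha$-strongly convex and $L$-smooth on $\R^d$, $\kappa=L/\alpha$, and the iteration starts at the mode.

The answer depends on the shape of the target. Suppose its covariance is at least a constant multiple of $\alpha^{-1}I$, and fix the dimension and the Wasserstein accuracy. Then unmodified LMC with a periodic silver schedule needs $O(\kappa^{0.961})$ steps, and $O(\kappa^{0.787})$ steps suffice if the noise is deferred to the end of each period. Constant stepsizes need $\Omega(\kappa)$ steps on such targets, already for $d=1$.

For general targets even adaptivity fails. For large $\kappa$ and $d\ge C\log\kappa$, we construct one target on which every rule needs $\Omega(\kappa\sqrt{d/\log(\kappa d)})$ steps. The rule may choose each stepsize in $[0,1/\alpha+1/L]$ and each isotropic Gaussian noise level using the whole past and full knowledge of the target. For non-adaptive schedules of this kind, the minimax complexity at accuracy $\epsilon$ is $\Theta(\kappa\sqrt d/\epsilon)$ when $\kappa,d$ are large and $e^{-cd}\le\epsilon\le c\sqrt d$.
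\end{abstract}

\section{Introduction}

We study the optimization problem
\begin{equation}\label{eq:prob}
\min_{\mu\in\mathcal P_2(\R^d)}\ \int V\,d\mu+\int\mu\log\mu ,
\end{equation}
where $V$ is $\alpha$-strongly convex and $L$-smooth with condition number $\kappa=L/\alpha$. The solution is $\pi\propto e^{-V}$, so solving \eqref{eq:prob} means sampling from $\pi$. The basic method is Langevin Monte Carlo (LMC),
\begin{equation}\label{eq:lmc}
z_{i+1}=z_i-h_i\nabla V(z_i)+\sigma_i\xi_i,\qquad \xi_i\sim N(0,I),
\end{equation}
with $\sigma_i^2=2h_i$. It alternates a Wasserstein gradient step for the potential energy with the gradient flow of the entropy \cite{JKO98,Wib18}. After a long line of work \cite{Dal17,DMM19,LZT22}, Pedrotti and Whalley \cite{PW26} showed that a constant stepsize gives $\sqrt\alpha\,W_2\le\epsilon$ in $\widetilde O(\kappa\sqrt d/\epsilon)$ steps.

Without noise, the factor $\kappa$ can be improved by stepsizes alone. The silver schedule of Altschuler and Parrilo \cite{AP25a,AP25b} replaces it by $\kappa^{\log_\rho2}\approx\kappa^{0.786}$, where $\rho=1+\sqrt2$. This exponent is optimal among deterministic schedules \cite{JH26} (see also \cite{MC26,YL26}), while adaptive and random stepsizes beat the silver rate for convex objectives \cite{Ada26,Ran26}. Park, Roy, Siegel and Bhattacharya \cite{PRSB25} proved the silver rate for Wasserstein gradient descent on smooth functionals, with the potential energy as their main example, and left the stochastic version open. The potential energy is minimized by a point mass, and their assumptions exclude the entropy. Later accelerated methods for composite problems on Wasserstein space use momentum and proximal steps \cite{NNP26,UFF26}.

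Less is known for \eqref{eq:lmc}. Chebyshev-stabilized Langevin integrators have been shown to accelerate on Gaussian targets \cite{PVZ20}. Gaussian examples also show that the factors $\kappa$ and $\sqrt d/\epsilon$ are each needed for a constant stepsize \cite{LZT22,PW26}. They cannot give the product, since $\widetilde O(\kappa+\sqrt{\kappa d}/\epsilon)$ steps suffice for Gaussians. Lower bounds for related samplers, such as Metropolized methods \cite{LST21}, midpoint methods \cite{CCLZ26} and kinetic schemes \cite{Bou26,Sha26}, concern fixed parameters. This leads to our question.
\begin{quote}
Does stepsize acceleration in Wasserstein space survive when the entropy is added to the objective?
\end{quote}

\paragraph{Main contribution}
We factor the condition number as $\kappa=\omega\cdot(\kappa/\omega)$, where $\omega$ measures how thin the target is (Definition~\ref{def:omega}). Stepsizes can accelerate the second factor but not the first.
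\begin{enumerate}
\item For fixed $d$ and $\epsilon$, unmodified LMC with a periodic silver schedule needs $\widetilde O(\omega(\kappa/\omega)^{0.961})$ steps. Deferring the noise gives the silver exponent $\log_\rho2$ (Theorem~\ref{thm:upper}). To our knowledge this is the first polynomial acceleration of LMC by stepsizes beyond Gaussian targets. The dependence on $d$ and $1/\epsilon$ is polynomial, and worse than for constant steps.
\item For large $\kappa$ and $d\ge C\log\kappa$, we construct a single thin target on which every adaptive, randomized, target-dependent choice of $h_i\in[0,1/\alpha+1/L]$ and $\sigma_i\ge0$ needs $\Omega(\kappa\sqrt{d/\log(\kappa d)})$ steps (Theorem~\ref{thm:adaptive} and Corollary~\ref{cor:adaptive}). This holds in total variation and in $W_2$. At constant $W_2$ accuracy it is tight up to the logarithm.
\item For non-adaptive schedules in the same range, the minimax complexity is $\Theta(\kappa\sqrt d/\epsilon)$ with no logarithmic loss, when $\kappa,d$ are large and $e^{-cd}\le\epsilon\le c\sqrt d$ (Corollary~\ref{cor:minimax}).
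\end{enumerate}

\section{Background}

Throughout, $c,C>0$ are absolute constants that may change from line to line. We write $W_1\le W_2$ for the Wasserstein distances and $\TV$ for the total variation distance.

\paragraph{Log-concave measures}
Let $\alpha I\preceq\nabla^2V\preceq LI$, let $z_*$ minimize $V$, and let $\bar z$ be the mean of $\pi$. We use the co-coercivity inequality \cite[Theorem 2.1.5]{Nes04}
\begin{equation}\label{eq:coco}
V(w)\ge V(z)+\ip{\nabla V(z)}{w-z}+\tfrac1{2L}|\nabla V(w)-\nabla V(z)|^2 .
\end{equation}
Integration by parts gives, for every $w$,
\begin{equation}\label{eq:ibp}
\E_\pi\ip{\nabla V(z)}{z-w}=d,\qquad \E_\pi|\nabla V|^2\le Ld,\qquad \E_\pi|z-z_*|^2\le d/\alpha .
\end{equation}
If $F$ is $\lambda$-Lipschitz, then \cite{BGL14}
\begin{equation}\label{eq:conc}
\E_\pi e^{t(F-\E_\pi F)}\le e^{t^2\lambda^2/(2\alpha)}\quad(t\in\R),\qquad \mathrm{Var}_\pi F\le\lambda^2/\alpha .
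\end{equation}
This includes the standard Gaussian, with $\alpha=1$. Finally, a real log-concave variable exceeds its mean with probability at least $1/e$, and its density is at most the inverse of its standard deviation \cite[Section 5]{LV07}.

\paragraph{Constant stepsize LMC}
For $h\le1/L$, one LMC step contracts $W_2$ by the factor $1-\alpha h$. By \cite[Theorem 1]{PW26}, its invariant law $\pi_h$ satisfies
\begin{equation}\label{eq:pw}
W_2(\pi_h,\pi)\le6hL\sqrt{d/\alpha}.
\end{equation}

\paragraph{Silver stepsize}
Let $\eta^{(0)}$ be the empty list and $\eta^{(k+1)}=[\eta^{(k)},\,1+\rho^{k-1},\,\eta^{(k)}]$. The list $\eta^{(k)}$ has $2^k-1$ entries, each larger than $1$, with sum $\rho^k-1$ \cite{AP25b}.

\section{Dynamic stepsize LMC: Assumptions and Preliminaries}\label{sec:ass}

\begin{ass}[Assumptions on the target]\label{ass:V}
$V\in C^2(\R^d)$ and $\alpha I\preceq\nabla^2V\preceq LI$ with $\alpha>0$.
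\end{ass}

\begin{ass}[Assumptions on the algorithm]\label{ass:rule}
The iterates follow \eqref{eq:lmc} from $z_0=z_*$, and for some filtration $(\F_i)$:
\begin{enumerate}
\item $\xi_i$ is $\F_{i+1}$-measurable and independent of $\F_i$;
\item $h_i$ and $\sigma_i$ are $\F_i$-measurable, with $0\le h_i\le1/\alpha+1/L$ and $0\le\sigma_i<\infty$.
\end{enumerate}
\end{ass}

We call such a choice of $(h_i,\sigma_i)$ a \emph{rule}. It is a \emph{schedule} if all $(h_i,\sigma_i)$ are $\F_0$-measurable, so a schedule may be random. The law of $z_n$ is $\mu_n$.

\begin{rmk}
Rules and schedules may depend on $V$, and $\sigma_i$ need not be tied to $h_i$. Taking $h_0=0$ gives a Gaussian initialization. Taking $h_i=\sigma_i=0$ from some time on gives early stopping.
\end{rmk}

\begin{defn}[Anisotropy]\label{def:omega}
The target has anisotropy at most $\omega$ if $\Cov(\pi)\succeq(\alpha\omega)^{-1}I$.
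\end{defn}

Since $L^{-1}I\preceq\Cov(\pi)\preceq\alpha^{-1}I$, one can always take $\omega\in[1,\kappa]$. We call a family of targets \emph{well-rounded} if $\omega$ stays bounded. In such a family, a large $\kappa$ comes from steep walls rather than thin directions. The next standard estimate is the only place where we use the covariance.

\begin{prop}\label{prop:ball}
Let Assumption~\ref{ass:V} hold and $\Cov(\pi)\succeq r^2I$. Then $V\le\min V+4d$ on the ball of radius $r/9$ around $\bar z$, and $\E_\pi|\nabla V|\le45d/r$.
\end{prop}

The proof is in Appendix~\ref{app:ball}.

\section{Main Results}\label{sec:main}

\paragraph{Proposed algorithm: silver LMC}
Given $k\ge0$ and $T>0$, a \emph{period} consists of the $2^k$ stepsizes $T\rho^{-k}[\eta^{(k)},1]$, whose sum is $T$. We repeat the period with one of two noise schedules.
\begin{enumerate}
\item[(i)] \emph{Standard noise:} $\sigma_i^2=2h_i$. This is unmodified LMC.
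\item[(ii)] \emph{Deferred noise:} $\sigma_i^2=2T$ at the last step of each period, and $\sigma_i=0$ otherwise.
\end{enumerate}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass:V} hold with anisotropy at most $\omega\in[1,\kappa]$, and let $\epsilon\in(0,1]$. In each of the cases (i) and (ii) there are $k$, $T\le1/\alpha$ and $n$, depending only on $(\alpha,L,\omega,d,\epsilon)$, such that silver LMC started at $z_*$ satisfies $\sqrt\alpha\,W_2(\mu_n,\pi)\le\epsilon$ and
\[
n\le C\,\frac{d^2}{\epsilon^4}\Big(d+\log\frac\kappa\epsilon\Big)\log\frac{2d}\epsilon\cdot\omega\Big(\frac\kappa\omega\Big)^{q}.
\]
Here $q=\log98/\log(49\rho)<0.961$ in case (i), and $q=\log_\rho2<0.787$ in case (ii).
\end{thm}

The proof is in Appendix~\ref{app:upper}. The difficulty in case (i) is that long steps amplify earlier noise. We show that the resulting error is proportional to the length of the path traced by the gradient steps. The ball in Proposition~\ref{prop:ball} controls this length independently of $L$.

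\paragraph{General targets}
When $\omega\asymp\kappa$, Theorem~\ref{thm:upper} gives no gain. The next two theorems show that this is unavoidable. Put $\tau_n=\min\{1,\kappa/n\}$.

\begin{thm}[Adaptive rules]\label{thm:adaptive}
There are absolute constants $c,C>0$ with the following property. For all $d\ge C$ and all $\alpha,L$ with $\kappa\ge C$, there is a smooth $V$ satisfying Assumption~\ref{ass:V} such that, for every rule satisfying Assumption~\ref{ass:rule} and every $n\ge1$,
\[
\TV(\mu_n,\pi)\ge1-p_n,\qquad \sqrt\alpha\,W_1(\mu_n,\pi)\ge c\,(1-p_n)\sqrt d\,\tau_n,\qquad\text{where } p_n=Cn\,e^{-cd\tau_n^2}.
\]
\end{thm}

\begin{thm}[Schedules]\label{thm:schedule}
For the same $V$, every schedule satisfying Assumption~\ref{ass:rule} and every $n\ge1$,
\[
\sqrt\alpha\,W_1(\mu_n,\pi)\ge c\sqrt d\,\tau_n-e^{-cd}.
\]
\end{thm}

The proofs are in Appendices~\ref{app:hard} and~\ref{app:lower}; we describe the idea here. A step $h$ raises the temperature of a direction of curvature $\lambda$ by a factor of about $1+h\lambda/2$ \cite[Example 2]{Wib18}. One noise level can correct this for one value of $\lambda$, but not for two.

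Our target has two thin blocks of different curvature, and a slow coordinate that widens one block while narrowing the other. Each block pushes on the slow coordinate with a force proportional to its temperature. This is the classical entropic force of a stiff constraint \cite{Fix74}. The two forces cancel under $\pi$, but not under the algorithm.

To handle all rules at once, we use a test function that is harmonic on the typical set and subharmonic everywhere. No isotropic noise can lower its mean, and its behavior under a gradient step is controlled at every point and for every admissible stepsize.

\begin{rmk}
For large $\omega\le\kappa$, apply Theorem~\ref{thm:schedule} with $L$ replaced by $\omega\alpha$. The resulting target has anisotropy at most $\omega$ and needs $\Omega(\omega)$ steps in a fixed large dimension. So the linear factor $\omega$ in Theorem~\ref{thm:upper} is necessary. We do not claim that the exponents $q$ are optimal.
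\end{rmk}

\section{Applications}\label{sec:app}

The proofs for this section are in Appendix~\ref{app:app}.

\subsection{The complexity of LMC under general stepsize rules}

\begin{cor}\label{cor:adaptive}
Let $\kappa\ge C$ and $d\ge C\log\kappa$. On the target of Theorem~\ref{thm:adaptive}, every rule satisfying Assumption~\ref{ass:rule} has $\TV(\mu_n,\pi)\ge0.99$ and $\sqrt\alpha\,W_2(\mu_n,\pi)\ge1$ for all
\[
1\le n\le c\,\kappa\sqrt{d/\log(\kappa d)} .
\]
\end{cor}

The restarted silver schedule of \cite{PRSB25} has steps at most $(1+\kappa)/L$, so it is covered. So are Chebyshev steps, random arcsine steps \cite{AP24}, exact line search, Barzilai--Borwein steps and Polyak steps, all of which are at most $1/\alpha$. Any of these may be combined with clipping or taming of the gradient norm, and with any adaptive temperature.

\begin{cor}\label{cor:minimax}
Let $n_\epsilon$ be the least $n$ for which some schedule satisfying Assumption~\ref{ass:rule} achieves $\sqrt\alpha\,W_2(\mu_n,\pi)\le\epsilon$ for every $V$ satisfying Assumption~\ref{ass:V}. If $\kappa,d\ge C$ and $e^{-cd}\le\epsilon\le c\sqrt d$, then
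\[
c\,\kappa\sqrt d/\epsilon\le n_\epsilon\le C\kappa\sqrt d/\epsilon .
\]
The upper bound is attained with standard noise and nonincreasing steps $h_i\le1/L$.
\end{cor}

\subsection{Targets with steep walls}

Well-rounded targets with large $\kappa$ arise when a convex constraint with nonempty interior is replaced by a smooth penalty. As the penalty weight grows, $\kappa\to\infty$ while the covariance converges to that of the constrained measure. For fixed $d$ and $\epsilon$, Theorem~\ref{thm:upper} then gives a cost that is sublinear in $\kappa$. Constant stepsizes have no such guarantee.

\begin{prop}\label{prop:const}
There are absolute constants $\omega_0,\epsilon_0>0$ with the following property. Let $d=1$ and $\kappa\ge C$. Suppose that $n$ steps of LMC from $z_*$, with standard noise and a constant stepsize $h$, give $\sqrt\alpha\,W_2(\mu_n,\pi)\le\epsilon_0$ for every target satisfying Assumption~\ref{ass:V} with anisotropy at most $\omega_0$. Then $n\ge c\kappa$.
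\end{prop}

\section{Conclusion}

Stepsize acceleration survives the addition of entropy when the ill-conditioning comes from steep walls. When it comes from thin directions, no rule satisfying Assumption~\ref{ass:rule} improves the worst-case $W_2$ cost at constant accuracy by more than a logarithmic factor, provided $d\ge C\log\kappa$.

Several questions remain open.
(1)~What are the best exponents, and the best dependence on $d$ and $\epsilon$, in Theorem~\ref{thm:upper}?
(2)~Our lower bounds do not cover negative steps, steps beyond $1/\alpha+1/L$, anisotropic or time-correlated noise, or Metropolis corrections. Which of these change the dependence on $\kappa$?
(3)~Can adaptive rules improve the factor $1/\epsilon$, and is the logarithm in Corollary~\ref{cor:adaptive} necessary?

\appendix

\section{Deferred proofs}

\subsection{Deferred proof for Section~\ref{sec:ass}}\label{app:ball}

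\begin{proof}[Proof of Proposition~\ref{prop:ball}]
Normalize $\min V=0$. Convexity and \eqref{eq:ibp} give $\E_\pi V\le d$. Let $|w-\bar z|\le r/9$. By convexity, $V\ge V(w)$ on some half-space whose boundary contains $w$. The marginal of $\pi$ in the normal direction is log-concave with standard deviation at least $r$. Hence the half-space has mass at least $1/e-1/9>1/4$, and $V(w)\le4d$.

Next, apply $V(w)\ge\ip{\nabla V(z)}{w-z}$ and maximize over $w$ in the ball. This gives $r|\nabla V(z)|/9\le4d+\ip{\nabla V(z)}{z-\bar z}$. Integrating with \eqref{eq:ibp} proves the second claim.
\end{proof}

\subsection{Deferred proofs for Section~\ref{sec:main}: the upper bound}\label{app:upper}

We first prove a silver inequality that tolerates errors. For $\delta=0$ it is a form of the composition inequalities of \cite{GSW24,ZJ24}.

\begin{lem}\label{lem:silver}
Let $J=2^k-1$ and $(\eta_0,\dots,\eta_J)=[\eta^{(k)},1]$. Let $x_{i+1}=x_i-\eta_ig_i$ for vectors $g_0,\dots,g_J$, and let $F_0,\dots,F_J\in\R$. Put $x_i^+=x_i-g_i$ and $\psi_i(w)=F_i+\ip{g_i}{w-x_i^+}$. Suppose that $\psi_i(x_j^+)\le F_j+\delta$ for all $i,j\le J$, where $\delta\ge0$. Then for every $w$,
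\[
|x_{J+1}-w|^2+2\rho^k\big(F_J+\tfrac12|g_J|^2\big)\le|x_0-w|^2+2\sum_{i\le J}\eta_i\psi_i(w)+3\cdot7^k\delta .
\]
\end{lem}

\begin{proof}
A step of length $\eta_j=1+\lambda$ satisfies the identity
\begin{equation}\label{eq:onestep}
|x_{j+1}-w|^2=|x_j-w|^2+2(1+\lambda)(\psi_j(w)-F_j)+(\lambda^2-1)|g_j|^2 .
\end{equation}
Put $R=\rho^k$ and $\delta_k=3(7^k-\rho^k)\delta$. We show by induction on $k$ that if the steps from $x_s$ to $x_t$ are $\eta^{(k)}$, then for all $w$,
\begin{equation}\label{eq:Ek}
|x_t-w|^2+2(R-1)F_t+(R^2-1)|g_t|^2\le|x_s-w|^2+2\sum_{s\le i<t}\eta_i\psi_i(w)+\delta_k .
\end{equation}
For $k=0$ this is an equality.

Consider a run $\eta^{(k+1)}$ from $x_s$ to $x_t$, whose middle step is taken at $x_j$. Put $\lambda=R/\rho$, $\Delta=F_j-F_t$ and $v=x_j^+-x_t^+$. Add \eqref{eq:Ek} for the two halves to \eqref{eq:onestep}, and use
\[
2R+\lambda=\rho R,\qquad R+\lambda=\rho(R-\lambda),\qquad R^2-\lambda^2=2\rho\lambda^2,\qquad\rho^2-1=2\rho .
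\]
The result is \eqref{eq:Ek} for $k+1$, with $\delta_{k+1}$ replaced by
\begin{equation}\label{eq:rem}
2\delta_k+2\rho\big[R^2|g_t|^2-\lambda^2|g_j|^2-(R-\lambda)\Delta\big].
\end{equation}
The hypothesis gives $\ip{g_t}{v}\le\Delta+\delta$ and $\ip{g_j}{v}\ge\Delta-\delta$. The second half starts at $x_j^+-\lambda g_j$. Applying \eqref{eq:Ek} to it with $w=x_j^+$ and with $w=x_t^+$, we obtain
\begin{align*}
|v|^2+R^2|g_t|^2&\le\lambda^2|g_j|^2+2R\Delta+2R\delta+\delta_k,\\
R^2|g_t|^2&\le|v|^2+\lambda^2|g_j|^2-2\lambda\Delta+2(R+\lambda)\delta+\delta_k .
\end{align*}
Their average bounds the bracket in \eqref{eq:rem} by $\rho R\delta+\delta_k$. So \eqref{eq:rem} is at most $7\delta_k+12\rho^k\delta\le\delta_{k+1}$, which completes the induction.

Finally, add \eqref{eq:onestep} with $j=J$ and $\lambda=0$ to \eqref{eq:Ek}, and use $R^2\ge R$.
\end{proof}

The next proof bounds a path length by means of an inscribed ball. This device comes from the study of reflected diffusions and projected Langevin algorithms \cite{Tan79,Leh23}.

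\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Rescale so that $\alpha=1$ and $L=\kappa$, and normalize $\min V=0$. Let $a=49$ in case (i) and $a=1$ in case (ii). Let $k\ge0$ be least with $(a\rho)^k\ge\kappa/\omega$. For a small absolute constant $c_1\le1/4$, set
\[
r=\omega^{-1/2},\quad\theta=\frac{c_1\epsilon^2}d,\quad\ell=d+\log\frac\kappa\theta,\quad T_0=\frac{\theta^2r^2}{288^2\ell},\quad T=\frac{T_0}{a^k},\quad\Lambda=\frac{\rho^k}T .
\]
Then $h_i=\eta_i/\Lambda$, $T\le\theta^2$ and $\Lambda\ge L/\theta\ge4L$.

Let $dZ_t=-\nabla V(Z_t)dt+\sqrt2\,dB_t$ be the stationary Langevin diffusion, and take the noise of the algorithm from the increments of $\sqrt2B$. We analyze one period, with iterates $z_0,\dots,z_{J+1}$ and time interval $[0,T]$, so that $B$ is independent of $(z_0,Z_0)$. Put
\[
g_i=\nabla V(z_i),\qquad x_i=z_0-\sum_{j<i}h_jg_j,\qquad P=\sum_{i\le J}h_i|g_i|,\qquad\nu=\sqrt2\sup_{t\le T}|B_t| .
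\]
Then $|z_i-x_i|\le\nu$ and $z_{J+1}=x_{J+1}+\sqrt2B_T$. In case (ii), $z_i=x_i$ for $i\le J$.

Doob's inequality gives $\E\nu^2\le8dT$ and $\E e^{\nu^2/(8T)}\le4\cdot2^{d/2}$. Hence
\begin{equation}\label{eq:tail}
\E[\nu^2;\nu>\nu_0]\le64T\,2^{d/2}e^{-\ell}\le\frac{64T\theta}L,\qquad\text{where }\nu_0=4\sqrt{T\ell}=\frac{\theta r}{72a^{k/2}} .
\end{equation}

\emph{Step 1: the gradient steps.}
Apply Lemma~\ref{lem:silver} to the vectors $g_i/\Lambda$, with $F_i=V(z_i)/\Lambda-|g_i|^2/(2\Lambda^2)$. By \eqref{eq:coco},
\[
\Lambda\big(\psi_i(x_j^+)-F_j\big)=V(z_i)-V(z_j)+\ip{g_i}{x_j-x_i}+\frac{|g_i-g_j|^2}{2\Lambda}\le2\nu|g_i| .
\]
Since $h_i\ge1/\Lambda$, we may take $\delta=2\nu P$. In case (ii) we may take $\delta=0$. With $A_i(w)=V(z_i)+\ip{g_i}{w-z_i}+|g_i|^2/(2\Lambda)$, we get
\begin{equation}\label{eq:block}
|x_{J+1}-w|^2+2TV(z_J)\le|z_0-w|^2+2\sum_ih_iA_i(w)+8\cdot7^k\nu P ,
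\end{equation}
and the last term is absent in case (ii). Again by \eqref{eq:coco},
\begin{equation}\label{eq:A}
A_i(w)\le V(w)-\frac{|g_i-\nabla V(w)|^2}{2L}+\frac{|g_i|^2}{2\Lambda}\le V(w)+\frac{|\nabla V(w)|^2}\Lambda .
\end{equation}
Since $|\nabla V|^2\le2LV$, the affine function $A_i$ is at most $8d$ on the ball of Proposition~\ref{prop:ball}. Its gradient is $g_i$, so $A_i(\bar z)\le8d-r|g_i|/9$. The first inequality in \eqref{eq:A} also gives $A_i(\bar z)\le8d-|g_i|^2/(8L)$.

Define
\[
\mathcal E=\E|z_0-Z_0|^2+\theta\,\E|z_0-\bar z|^2,\qquad\mathcal E'=\E|z_{J+1}-Z_T|^2+\theta\,\E|z_{J+1}-\bar z|^2 .
\]
Since $|x_{J+1}-z_0|\le P$, we have $\E|z_{J+1}-\bar z|^2\le\E|x_{J+1}-\bar z|^2+2dT+2\E[\nu P]$. The last term is absent in case (ii), where $x_{J+1}$ is independent of $B$. Add \eqref{eq:block} at $w=Z_0$ to $\theta$ times \eqref{eq:block} at $w=\bar z$. Using $\E_\pi|\nabla V|^2/\Lambda\le\theta d$, we find
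\begin{equation}\label{eq:step1}
\E|x_{J+1}-Z_0|^2+\theta\,\E|z_{J+1}-\bar z|^2+2T\big(\E V(z_J)-\E_\pi V\big)\le\mathcal E+CT\theta d+\E\mathcal R .
\end{equation}
Here $\mathcal R=0$ in case (ii), while in case (i)
\[
\mathcal R=\sum_ih_i\Big[16\cdot7^k\nu|g_i|-2\theta\max\Big\{\frac{r|g_i|}9,\frac{|g_i|^2}{8L}\Big\}\Big].
\]
Each bracket is nonpositive when $\nu\le\nu_0$, and is always at most $(16\cdot7^k\nu)^2L/\theta$. So \eqref{eq:tail} gives $\E\mathcal R\le C\,49^kT^2=CTT_0\le CT\theta$.

\emph{Step 2: the diffusion.}
Put $\widetilde Z_t=Z_t-\sqrt2B_t$. Pathwise,
\[
|z_{J+1}-Z_T|^2=|x_{J+1}-\widetilde Z_T|^2=|x_{J+1}-Z_0|^2+2\int_0^T\ip{\nabla V(Z_t)}{x_{J+1}-\widetilde Z_t}\,dt .
\]
The point $p=z_J-g_J/\Lambda$ satisfies $V(p)\le V(z_J)$ and $|p-x_{J+1}|\le\nu$. By strong convexity, the integrand is at most
\[
V(z_J)-V(Z_t)-\tfrac12|p-Z_t|^2+2\nu|\nabla V(Z_t)| .
\]
Proposition~\ref{prop:ball}, \eqref{eq:tail} and the Cauchy--Schwarz inequality give
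\[
\E\big[\nu|\nabla V(Z_t)|\big]\le45d\nu_0/r+8\sqrt{dT\theta}\le C\theta d .
\]
The diffusion is reversible and each coordinate function has Dirichlet energy $1$, so $\E|Z_T-Z_t|^2\le2dT$. Also $|z_{J+1}-p|\le2\nu$. Hence $\E|p-Z_t|^2\ge\frac12\E|z_{J+1}-Z_T|^2-CdT$. Combining these bounds with \eqref{eq:step1},
\[
\mathcal E'+\tfrac T2\,\E|z_{J+1}-Z_T|^2\le\mathcal E+CT\theta d .
\]

\emph{Step 3: iteration.}
We have $\mathcal E'\le2\E|z_{J+1}-Z_T|^2+2\theta d$, so $(1+T/4)\mathcal E'\le\mathcal E+CT\theta d$. Initially $\mathcal E\le2d$ by \eqref{eq:ibp}. After $M=\lceil8\log(1/\theta)/T\rceil$ periods, $W_2^2(\mu_n,\pi)\le C\theta d\le\epsilon^2$ if $c_1$ is small. The number of steps is $n=2^kM\le9\log(1/\theta)(2a)^k/T_0$. Finally, $(2a)^k\le2a(\kappa/\omega)^q$ with $q=\log(2a)/\log(a\rho)$.
\end{proof}

\subsection{Deferred proofs for Section~\ref{sec:main}: the hard target}\label{app:hard}

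The notation here is independent of Appendix~\ref{app:upper}. By rescaling space we may assume $\alpha=0.9995$. For large $\kappa$, every admissible step then lies in $[0,1.001]$. Put $K=L/6$, $m=\lfloor d/3\rfloor$ and $N=d-2m$, and write
\[
z=(x,x',y)\in\R\times\R^{N-1}\times\R^{2m},\qquad X=\frac x{\sqrt m},\qquad Y=(Y_1,Y_2)=\sqrt{\frac Km}\,y\in\R^m\times\R^m .
\]
The construction uses a small absolute constant $\gamma>0$. We take $K$ and $m$ larger than suitable absolute constants.

Fix smooth functions $\vartheta,\chi_0,\zeta_0,u''$ with values in $[0,1]$, independent of $\gamma,K,m$, as follows.
\begin{itemize}
\item $\vartheta=1$ on $[-1,1]$ and $\vartheta=0$ outside $[-2,2]$.
\item $\chi_0=1$ on $[0.95,1.05]^2$ and $\chi_0=0$ outside $[0.9,1.1]^2$.
\item $\zeta_0=1$ on $(-\infty,4]$ and $\zeta_0=0$ on $[8,\infty)$.
\item $u''=1$ on $[0,3]$ and $u''=0$ on $[4,\infty)$. We set $u(0)=u'(0)=0$.
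\end{itemize}
Let $a_1=4|Y_1|^2$, $a_2=|Y_2|^2$, $s=\gamma\int_0^X\vartheta$, $A_1=e^{-2s}a_1$ and $A_2=e^{2s}a_2$. Define
\[
U=u(\sqrt{a_1+a_2}),\quad\zeta=\zeta_0(a_1+a_2),\quad\chi=\chi_0(A_1,A_2),\quad Q(s,Y)=\tfrac12(A_1+A_2)+100s\chi .
\]
The potential is
\begin{equation}\label{eq:V}
V(z)=\tfrac12|z|^2+m\,w(X,Y),\qquad w=U+w_1-100\gamma X,\qquad w_1=\zeta\Big(Q-U-\frac{|Y|^2}{4K}\Big).
\end{equation}

The test function is built from the harmonic polynomial $\Psi_0(Y)=\frac12(|Y_1|^2-|Y_2|^2)$:
\[
\Psi(Y)=\begin{cases}\max\{\Psi_0(Y),\,5|Y|-10\},&|Y|\le3,\\ 5|Y|-10,&|Y|>3.\end{cases}
\]
Near the sphere $|Y|=3$ both formulas equal $5|Y|-10$. So $\Psi$ is locally a maximum of subharmonic functions, and hence is subharmonic. It is $5$-Lipschitz, satisfies $\Psi\ge5|Y|-10$, and equals $\Psi_0$ on $\{|Y|\le1.5\}$. Finally, put
\[
b=-\gamma^{-1}\partial_Xw,\qquad G=\nabla_Yw+Y/K,\qquad\beta=\ip{\nabla\Psi_0}{\nabla_YQ},\qquad\varphi=X/\gamma+\Psi(Y)/K .
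\]

\begin{lem}\label{lem:basic}
$V$ is smooth and satisfies Assumption~\ref{ass:V}. Its minimizer has $X=100\gamma$, $x'=0$ and $Y=0$. Moreover $|\nabla_Yw|\le9$, $|\zeta\beta|\le9$,
\begin{equation}\label{eq:b}
b=\vartheta\zeta\beta+100(1-\vartheta\chi),
\end{equation}
and on $\{a_1+a_2<4\}$,
\begin{equation}\label{eq:G}
\ip G{\nabla\Psi_0}=\beta+\Psi_0/K .
\end{equation}
\end{lem}

\begin{proof}
The function $U$ is smooth and convex, with $|\nabla U|\le8$ and $\nabla^2U\preceq4I$. On $\{a_1+a_2\le9\}$ it equals $Q(0,Y)$, and there $\nabla^2U\succeq I$.

The function $w_1$ vanishes when $a_1+a_2\ge8$. Elsewhere it is a smooth function of $(s,|Y_1|^2,|Y_2|^2)$ on a bounded range, and $s,s',s''$ are $O(\gamma)$. So $w_1$, its gradient and its Hessian (in operator norm) are bounded by $\varepsilon_1=C(\gamma+1/K)$, with $C\ge1$ independent of $\gamma,K,m$.

In a direction $(p,p',q)$, the Hessian of $V$ equals $p^2+|p'|^2+|q|^2$ plus the Hessian of $w$ in the direction $(p,\sqrt Kq)$. Wherever $w_1$ is not locally zero, $U$ contributes at least $K|q|^2$. Thus $(1-\varepsilon_1)I\preceq\nabla^2V\preceq6KI$, which gives Assumption~\ref{ass:V} when $\varepsilon_1$ is small. Likewise $|\nabla_Yw|\le9$.

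The operator $\partial_s+\ip{\nabla\Psi_0}{\nabla_Y}$ annihilates $A_1$ and $A_2$, so $\partial_sQ+\beta=100\chi$. Since $b=100-\vartheta\zeta\,\partial_sQ$ and $\zeta\chi=\chi$, this gives \eqref{eq:b}. On the support of $\zeta$ we have $\beta=a_1-a_2+O(\gamma)$, so $|\zeta\beta|\le9$.

On $\{a_1+a_2<4\}$ we have $G=\nabla_YQ+Y/(2K)$. Together with $\ip Y{\nabla\Psi_0}=2\Psi_0$, this gives \eqref{eq:G}. At $Y=0$ we have $b=100$ and $\nabla_Yw=0$, which identifies the minimizer.
\end{proof}

\begin{lem}\label{lem:target}
We have $|\E_\pi\varphi|\le Ce^{-cm}$ and $\E_\pi|Y|\le2$. As a function of $z$, $\varphi$ is $(C/\sqrt m)$-Lipschitz.
\end{lem}

\begin{proof}
Let $\mathcal T=\{|X|\le1,\ a_1,a_2\in[0.97,1.03]\}$, and let $\pi_0\propto\exp(-m[(X-100\gamma)^2/2+U(Y)])$. Under $\pi_0$, the variable $X$ is $N(100\gamma,1/m)$ and the vector $(2Y_1,Y_2)$ is rotation invariant. So $a_1/(a_1+a_2)$ has law $\mathrm{Beta}(m/2,m/2)$, and $t=\sqrt{a_1+a_2}$ has density proportional to $t^{-1}e^{-m(u(t)-2\log t)}$. The function $u(t)-2\log t$ is strictly convex, has its minimum at $\sqrt2$, and grows linearly. Hence, for $100\gamma\le1/2$,
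\[
\E_{\pi_0}[1+|Y|^2;\mathcal T^c]\le Ce^{-c_0m},
\]
with $c_0$ independent of $\gamma$ and $K$.

The law of $(X,Y)$ under $\pi$ has $\pi_0$-density proportional to $\exp(-m[w_1+|Y|^2/(2K)])$. This factor is at most $e^{\varepsilon_1m}$ everywhere and at least $e^{-2\varepsilon_1m}$ on $\mathcal T$. Taking $\varepsilon_1\le c_0/6$ gives $\E_\pi[1+|Y|^2;\mathcal T^c]\le Ce^{-cm}$. In particular $\E_\pi|Y|\le2$.

We have $\partial_xV=\sqrt m(X-\gamma b)$ and $\nabla_yV=\sqrt{Km}\,G$. Integration by parts gives $\E_\pi X=\gamma\E_\pi b$ and, since $\Psi_0$ is harmonic, $\E_\pi\ip G{\nabla\Psi_0}=0$. Therefore
\[
\E_\pi\varphi=\E_\pi\big[b+\Psi/K-\ip G{\nabla\Psi_0}\big].
\]
On $\mathcal T$ we have $\vartheta=\chi=\zeta=1$ and $\Psi=\Psi_0$, so the integrand vanishes by \eqref{eq:b} and \eqref{eq:G}. Elsewhere it is $O(1+|Y|^2)$. This proves the first claim. The Lipschitz constant of $\varphi$ is at most $(1/\gamma+5/\sqrt K)/\sqrt m$.
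\end{proof}

The following inequality is the core of both lower bounds. It holds at every point, whether typical or not.

\begin{lem}\label{lem:key}
For all $X,Y$ and $h\ge0$, the point $\widehat Y=Y-KhG$ satisfies
\[
hb+\frac{\Psi(\widehat Y)}K\ge(1-h)_+\frac{\Psi(Y)}K+\min\{Kh^2,h\}.
\]
\end{lem}

\begin{proof}
\emph{Case $\chi>0$.} Then $A_1,A_2\in[0.9,1.1]$ and $G=(4Y_1,Y_2)+O(\varepsilon_1)$. For small $\varepsilon_1$ it follows that $a_1+a_2<4$ and
\[
|Y|\le1.2,\qquad\Psi(Y)=\Psi_0(Y)\le0,\qquad\Psi_0(G)\ge1,\qquad|G|\ge2,\qquad|\ip G{\nabla\Psi_0(Y)}|\le1 .
\]
Put $H=Kh$ and $\mathcal B=\Psi(\widehat Y)-\Psi_0(Y)+H\ip G{\nabla\Psi_0(Y)}$. If $|\widehat Y|\le3$, then $\Psi(\widehat Y)\ge\Psi_0(\widehat Y)$, so $\mathcal B\ge H^2\Psi_0(G)\ge H^2$. If $|\widehat Y|>3$, then $2H\le|\widehat Y|+1.2\le5|\widehat Y|-10=\Psi(\widehat Y)$, so $\mathcal B\ge H$. By \eqref{eq:G},
\[
h\beta+\frac{\Psi(\widehat Y)}K=(1-h)\frac{\Psi(Y)}K+\frac{\mathcal B}K\ge(1-h)_+\frac{\Psi(Y)}K+\min\{Kh^2,h\}.
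\]
It remains to note that $b-\beta\ge(1-\vartheta)(100-\beta)\ge0$ by \eqref{eq:b}.

\emph{Case $\chi=0$.} Then $b\ge91$. Since $\widehat Y=(1-h)Y-Kh\nabla_Yw$, we have $\Psi(\widehat Y)\ge\Psi((1-h)Y)-45Kh$. Moreover,
\[
\Psi((1-h)Y)\ge(1-h)_+\Psi(Y)-25h .
\]
For $h\ge1$ this follows from $\Psi\ge-10$. For $h<1$ and $|Y|>3$ it follows from $\Psi\ge5|\cdot|-10$, which is an equality at $Y$. For $h<1$ and $|Y|\le3$ it follows from the Lipschitz bound and $\Psi\ge-10$. Since $91-45-25/K\ge1$, the lemma follows.
\end{proof}

\subsection{Deferred proofs for Section~\ref{sec:main}: the lower bounds}\label{app:lower}

Run any rule on the potential \eqref{eq:V}. Let $b_i$ and $\widehat Y_i$ be the values of $b$ and $\widehat Y$ at $(z_i,h_i)$. We separate the accumulated force on the slow coordinate from the noise, by setting
\[
D_0=100,\qquad D_{i+1}=(1-h_i)D_i+h_ib_i,\qquad f_i=(x_i-\gamma\sqrt m\,D_i,\ x_i')\in\R^N .
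\]
Write $\xi_i=(\xi_i',\xi_i'')\in\R^N\times\R^{2m}$. Then
\begin{equation}\label{eq:dyn}
f_0=0,\qquad f_{i+1}=(1-h_i)f_i+\sigma_i\xi_i',\qquad Y_{i+1}=\widehat Y_i+\sigma_i\sqrt{K/m}\,\xi_i'' .
\end{equation}
Since $|b|\le109$ and $h_i\le1.001$, induction gives $|D_i|\le110$. Define
\[
\Phi_i=D_i+\Psi(Y_i)/K,\qquad\widehat\Phi_i=D_{i+1}+\Psi(\widehat Y_i)/K .
\]
Then $\Phi_0=100$ and $\varphi(z_i)=\Phi_i+f_i^{(1)}/(\gamma\sqrt m)$, where $f_i^{(1)}$ is the first coordinate of $f_i$. Lemma~\ref{lem:key} gives, pathwise,
\begin{equation}\label{eq:drift}
\widehat\Phi_i\ge(1-h_i)\Phi_i+\min\{Kh_i^2,h_i\}\quad\text{if }h_i\le1,\qquad\widehat\Phi_i\ge1-0.11\quad\text{if }h_i>1 .
\end{equation}
Since $\Psi$ is subharmonic and the noise is rotation invariant,
\begin{equation}\label{eq:sub}
\E[\Phi_{i+1}\mid\F_i]\ge\widehat\Phi_i .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
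We may assume that $\mu_n$ has a finite first moment. Condition on $\F_0$, so that the schedule is deterministic and $\E f_n=0$.

We claim that $\E\Phi_i\ge t_i:=K/(2K+i)$. This holds for $i=0$ and after any step $h_i>1$, because $t_i\le1/2$. If $h_i\le1$, then \eqref{eq:drift}, \eqref{eq:sub} and induction give
\[
\E\Phi_{i+1}\ge t_i+\min\{Kh_i^2-t_ih_i,\ (1-t_i)h_i\}\ge t_i-\frac{t_i^2}{4K}\ge t_{i+1}.
\]
Thus $\E\varphi(z_n)\ge t_n\ge c\tau_n$, and this remains true after averaging over $\F_0$. Lemma~\ref{lem:target} now gives $W_1(\mu_n,\pi)\ge c\sqrt m\,(c\tau_n-Ce^{-cm})$, which proves the theorem for large $d$.
\end{proof}

An adaptive rule can bias both $\Phi_i$ and $f_i$ by reacting to the noise. The next two lemmas limit this effect. Fix $n\ge1$ and put
\[
t=\tfrac14\min\{1,K/n\},\qquad\delta=t/9,\qquad S_i=\Phi_i+\delta|Y_i|/K,\qquad\widehat S_i=\widehat\Phi_i+\delta|\widehat Y_i|/K .
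\]

\begin{lem}\label{lem:S}
For every rule, $\Prob(S_n\le t/2)\le3n\,e^{-cmt^2}$.
\end{lem}

\begin{proof}
If $h_i\le1$, then $|\widehat Y_i|\ge(1-h_i)|Y_i|-9Kh_i$ and $(1-h_i)S_i\ge\min\{S_i,t\}-th_i$. So \eqref{eq:drift} gives
\begin{equation}\label{eq:Shat}
\widehat S_i\ge\min\{S_i,t\}+\min\{Kh_i^2,h_i\}-2th_i\ge\min\{S_i,t\}-t^2/K .
\end{equation}
The final bound also holds if $h_i>1$, since then $\widehat S_i\ge0.89$.

Now condition on $\F_i$. Put $v=K\sigma_i^2$, $\varrho=(|\widehat Y_i|^2+v)^{1/2}$ and $\lambda=\delta m/1800$. By \eqref{eq:dyn} and \eqref{eq:conc}, $|Y_{i+1}|$ has second moment $|\widehat Y_i|^2+2v$ and variance at most $v/m$. Its mean is therefore at least $\varrho$.

Suppose first that $\varrho\le50K$. Then $\varrho-|\widehat Y_i|\ge v/(100K)$, so by \eqref{eq:sub} the mean of $S_{i+1}$ is at least $\widehat S_i+\delta v/(100K^2)$. As a function of $\xi_i''$, $S_{i+1}$ has Lipschitz constant at most $6\sqrt{v/m}/K$. By \eqref{eq:conc},
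\[
\E[e^{-\lambda S_{i+1}}\mid\F_i]\le\exp\Big(-\lambda\widehat S_i-\frac{\lambda\delta v}{100K^2}+\frac{18\lambda^2v}{mK^2}\Big)=e^{-\lambda\widehat S_i}.
\]

Suppose next that $\varrho>50K$. By \eqref{eq:conc}, $|Y_{i+1}|\ge\varrho/2$ except with probability $e^{-m/8}$. On this event $S_{i+1}\ge-110+125-10\ge t$, and in any case $S_{i+1}\ge-120$. Since $\lambda\le m/64800$,
\[
\E[e^{-\lambda S_{i+1}}\mid\F_i]\le e^{-\lambda t}+e^{120\lambda-m/8}\le2e^{-\lambda t}.
\]

In both cases, \eqref{eq:Shat} yields $\E[e^{-\lambda S_{i+1}}\mid\F_i]\le e^{\lambda t^2/K}(e^{-\lambda S_i}+2e^{-\lambda t})$. Since $S_0\ge t$ and $nt/K\le1/4$, we obtain $\E e^{-\lambda S_n}\le(2n+1)e^{-3\lambda t/4}$. Markov's inequality gives $\Prob(S_n\le t/2)\le3ne^{-\lambda t/4}$.
\end{proof}

\begin{lem}\label{lem:free}
For every rule and every $\lambda>0$, $\Prob(|f_n^{(1)}|>\lambda|f_n|)\le(n+1)e^{-N\lambda^2/8}$.
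\end{lem}

\begin{proof}
Let $g(f)=e^{Np^2/8}$ with $p=f^{(1)}/|f|$, and let $g(0)=1$. Then $g\ge1$, and multiplying $f$ by a scalar does not increase $g$. The Laplacian of $g$ on the unit sphere is
\[
(1-p^2)\partial_p^2g-(N-1)p\,\partial_pg\le\frac N4g\Big(1-\frac{Np^2}4\Big)=\frac N4g(1-2\log g)\le\frac N4(2-g).
\]
So the mean of $g$ under spherical Brownian motion, at any time, is at most the larger of $2$ and its initial value. Its uniform average is at most $2$.

For $f\ne0$, the direction of $f+\sigma\xi'$ is a spherical Brownian motion started at $f/|f|$ and evaluated at an independent time, by the skew-product decomposition \cite{Hsu02}. For $f=0$ and $\sigma>0$, it is uniform. Hence $\E g(f+\sigma\xi')\le g(f)+1$ for all $f$ and $\sigma$. By \eqref{eq:dyn}, $\E g(f_n)\le n+1$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
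Let $\widetilde\varphi=\varphi+\delta|Y|/K$. By Lemma~\ref{lem:target}, it is $(C/\sqrt m)$-Lipschitz and $\E_\pi\widetilde\varphi\le Ce^{-cm}+t/16$. Consider the sets
\[
\mathcal A=\{\widetilde\varphi\le t/8,\ |x'|\le2\sqrt N\}\ \subset\ \mathcal A'=\{\widetilde\varphi\le t/4,\ |x'|\le3\sqrt N\}.
\]
Under $\pi$, the block $x'$ is standard Gaussian. If $Ce^{-cm}\le t/32$, then \eqref{eq:conc} gives $\pi(\mathcal A)\ge1-Ce^{-cmt^2}$. Otherwise $mt^2$ is bounded, and the same inequality holds after enlarging $C$.

Take $\lambda=\gamma t/96$. By Lemmas~\ref{lem:S} and~\ref{lem:free}, outside an event of probability $Cne^{-cmt^2}$ we have $S_n>t/2$ and $|f_n^{(1)}|\le\lambda|f_n|$. The second inequality implies $|f_n^{(1)}|\le2\lambda|x_n'|$. If in addition $z_n\in\mathcal A'$, then $|x_n'|\le6\sqrt m$ and
\[
S_n=\widetilde\varphi(z_n)-\frac{f_n^{(1)}}{\gamma\sqrt m}\le\frac t4+\frac t8,
\]
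which is a contradiction. Hence $\mu_n(\mathcal A')\le Cne^{-cmt^2}$.

Since $m\asymp d$ and $t\asymp\tau_n$, we have shown that $\pi(\mathcal A)-\mu_n(\mathcal A')\ge1-p_n$. This proves the total variation bound. Any coupling of $\pi$ and $\mu_n$ gives mass at least $1-p_n$ to $\mathcal A\times(\mathcal A')^c$, and these two sets are at distance at least $ct\sqrt m$. This proves the $W_1$ bound.
\end{proof}

\subsection{Deferred proofs for Section~\ref{sec:app}}\label{app:app}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
For $n$ in the stated range, $n\le\kappa d$ and $d\tau_n^2\ge\min\{d,\,c^{-2}\log(\kappa d)\}$. By choosing the constants of the corollary, we can make this minimum exceed any given multiple of $\log(\kappa d)$. Both claims then follow from Theorem~\ref{thm:adaptive}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
By Theorem~\ref{thm:schedule}, accuracy $\epsilon\ge e^{-cd}$ forces $\tau_n\le C\epsilon/\sqrt d<1$. This is the lower bound.

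For the upper bound, run stages $j=0,1,\dots$, where stage $j$ makes $\lceil2^{j+1}\kappa\rceil$ LMC steps of size $2^{-j}/L$. Let $E_j$ be the value of $\sqrt{\alpha/d}\,W_2(\cdot,\pi)$ after stage $j$, so that $E_{-1}\le1$ by \eqref{eq:ibp}. Contraction and \eqref{eq:pw} give
\[
E_j\le e^{-2}(E_{j-1}+6\cdot2^{-j})+6\cdot2^{-j}.
\]
By induction, $E_j\le10\cdot2^{-j}$. Stopping at the first $j$ with $2^j\ge10\sqrt d/\epsilon$ uses $O(\kappa\sqrt d/\epsilon)$ steps.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:const}]
Let $\alpha=1$. Take $V_1(z)=z^2/2$, and take an even $V_2$ satisfying Assumption~\ref{ass:V} with $V_2=V_1$ on $[-1/2,1/2]$ and $V_2''=\kappa$ outside $[-1,1]$. Both targets have density bounded by an absolute constant, so both have anisotropy at most some $\omega_0$. For large $\kappa$, their $W_2$ distance is bounded below.

The laws $\mu_0$ and $\mu_1$ are the same for both targets, so $n\ge2$ if $\epsilon_0$ is small. For $V_1$ and $h\le2$, the variance of $z_n$ is at most $2nh$. Hence $nh\ge1/4$ in every case.

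If $h\kappa<4$, we are done. Otherwise, for $|z|\ge2$,
\[
|z-hV_2'(z)|-2\ge h\kappa(|z|-1)-|z|-2\ge(h\kappa-1)(|z|-2).
\]
Jensen's inequality and accuracy on $V_2$ then give
\[
2\ge\E(|z_n|-2)_+\ge(h\kappa-1)^{n-1}\,\Prob\big(\sqrt{2h}\,|\xi_0|\ge3\big)\ge(h\kappa-1)^{n-1}e^{-Cn}.
\]
Since $n\ge2$, this forces $h\kappa\le C$. Therefore $n\ge1/(4h)\ge c\kappa$.
\end{proof}

\end{document}
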